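# A Single Minimax Formula for Stochastic Non-Convex Optimization under One-Point Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasar-convexity, restricted secant inequalities, error bounds, and the Polyak–Łojasiewicz and Kurdyka–Łojasiewicz inequalities all constrain the same four numbers at each point: the gap, the distance to the minimizer, the gradient norm, and the radial derivative. We determine the minimax error of smooth stochastic first-order optimization under every convex, monotone constraint on these numbers that is compatible with quadratics. In high dimension, and after a burn-in that does not depend on the constraint, the error is given up to universal constants by an explicit problem in two variables. One family of hard functions and one momentum method prove the two directions for all classes at once. In particular, the error-bound class has rate $\Theta(\kappa^3\sigma^2/(\mu T))$, which closes the factor-$\kappa^2$ gap left by Saad, Lee and Orabona. We also obtain tight rates for intersections and Hölderian versions of the standard classes. When the constraint localizes the minimizer, an algorithm that does not know it attains the optimal gap with polylogarithmic overhead.

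## 1 Overview and Main Contributions

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $\nabla f$ is $L$-Lipschitz and $f$ has a global minimizer $x^*$ with $\|x^*\|\le D$. An algorithm may request $T$ unbiased gradient estimates of variance at most $\sigma^2$.

Without convexity, global guarantees usually rest on an inequality that compares each point with $x^*$. Write
$$s(x)=\langle\nabla f(x),x-x^*\rangle,\quad G(x)=\|\nabla f(x)\|^2,\quad h(x)=f(x)-f(x^*),\quad r(x)=\|x-x^*\|,$$
and call $(s,G,h,r^2)$ the *state* of $f$ at $x$. The standard assumptions are linear in the state:

- Quasar-Convexity (QC): $s\ge\tau h$, with $\tau\in(0,1]$.
- Quadratic Growth (QG): $h\ge\mu r^2/2$.
- Restricted Secant Inequality (RSI): $s\ge\mu r^2$.
- Polyak–Łojasiewicz (PL): $G\ge2\mu h$.
- Error Bound (EB): $G\ge\mu^2r^2$.

Saad et al. (2025) proved lower bounds for QC, QC+QG and RSI that are tight up to logarithms. They asked whether the logarithms can be removed, and what the rates are for PL and EB. With $\kappa=L/\mu$, their bounds for EB differ by a factor $\kappa^2$. The PL case has since been settled by Masiha et al. (2026) and Ou and Wang (2026).

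Each of these results treats one assumption with its own construction. We show how to read the optimal rate off the assumption itself. We consider *one-point conditions* (Definition 2.1), which require the state to lie in a convex set $\mathcal C$ and the function to grow as $h\ge\omega(r^2)$, possibly with $\omega=0$.

**Stalled Pairs.** Let $\nu=\sigma/\sqrt T$. Two heuristics suggest where progress should stop. A slope smaller than $\nu$ cannot be detected, so a radial derivative $s\le\nu r$ is of no use. Also, stochastic descent from a gap $h$ only reduces $G$ to about $\nu\sqrt{Lh}$. We call $(r,h)$ *stalled* if the condition allows both at the same point:
$$\mathcal K=\Big\{(r,h):\ 0\le r\le D,\ \ \omega(r^2)\le h\le\tfrac L2r^2,\ \ \big(\nu r,\ \nu\sqrt{2Lh},\ h,\ r^2\big)\in\mathcal C\Big\}.\tag{1}$$
Let $\bar r$ and $\bar h$ be the largest values of $r$ and $h$ on $\mathcal K$.

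**Main Results.** These two numbers determine the minimax error for all three usual criteria.

**Theorem 1.1** (Informal). *Fix any one-point condition. Suppose that $T\ge\max\{LD/\sigma,\ \sigma/(LD)\}^2$ and $d$ is large enough. The minimax values of*
$$\mathbb E[f(\hat x)-f(x^*)],\qquad \mathbb E\|\hat x-x^*\|^2,\qquad \mathbb E\|\nabla f(\hat x)\|^2$$
*are $\Theta(\bar h)$, $\Theta(\bar r^2)$ and $\Theta(\nu\sqrt{L\bar h})$, respectively. The constants are universal.*

For EB, for example, (1) gives $\mu^2r^2\le\nu\sqrt{2Lh}\le\nu Lr$. Hence $\bar r=\kappa\nu/\mu$ and $\bar h=L\bar r^2/2$. This is the first claim below.

**Theorem 1.2** (Informal). *For large $\kappa$, $T$ and $d$, the minimax gap is $\Theta(\kappa^3\sigma^2/(\mu T))$ under $\mu$-EB. Under $\mu$-EB and $\tau$-QC together, it is*
$$\Theta\Big(\min\big\{\tau^{-2},\ \kappa^{1/3}\tau^{-4/3},\ \kappa^3\big\}\,\frac{\sigma^2}{\mu T}\Big).$$

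So an intersection can be polynomially easier than either class, even when both include quadratic growth. The formula also removes the logarithms in the bounds of Saad et al., at the cost of a larger dimension and a non-Gaussian oracle. With growth of order $p>2$, it shows that the analogues of QC, PL, RSI and EB have four different exponents of $T$, although all four exponents equal $1$ at $p=2$.

Finally, the condition often need not be known.

**Theorem 1.3** (Informal). *One algorithm, given only $L,D,\sigma,T$ and using $T\,\mathrm{polylog}(T)$ queries, attains gap $O(\bar h)$ with probability $3/4$ under every one-point condition with $\bar r<D$.*

**Paper outline.** Section 2 discusses earlier work, defines the conditions, and evaluates (1) on examples. Sections 3 and 4 state the lower and upper bounds and explain their proofs. Complete proofs are in the appendices.

## 2 Related Work and Classes Comparisons

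Karimi et al. (2016) and Guille-Escuret et al. (2021) compare the relaxations of strong convexity. Stochastic upper bounds are known for QC (Jin, 2020), PL (Khaled and Richtárik, 2020; Li et al., 2021), and Kurdyka–Łojasiewicz (KL) inequalities (Fatkhullin et al., 2022). The bound $O(\kappa^3\sigma^2/(\mu T))$ for EB follows from the one for PL.

The closest lower bounds are of two kinds. Saad et al. (2025) hide a steep well in an almost flat region and compare the oracle with a reference field. Their flat region has small gradients, which limits the method under PL or EB.

The second kind uses the zero-chains of Carmon et al. (2020), with each link revealed only rarely, as in Arjevani et al. (2023). Masiha et al. (2026) obtain in this way the rates for PL and for KL on a sublevel set. Ou and Wang (2026) treat PL with heavy-tailed noise. Chains were adapted to QC and PL with exact gradients by Hinder et al. (2020) and Yue et al. (2023). We use both the well and the chain. The new step is to couple them so that $s$, $G$, $h$ and $r$ are controlled simultaneously.

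Our algorithm is a variant of the continuized Nesterov method of Even et al. (2021), which Wang and Wibisono (2023) applied to QC. The identity for exponential random variables on which it relies is also used by Zhang and Cutkosky (2024). Expressing a minimax rate as the value of a convex program is in the spirit of Donoho and Liu (1991).

**Classes Comparison.** Let $\kappa_0$ be the large universal constant fixed in Appendix B.

**Definition 2.1.** A *one-point condition* is a pair $(\mathcal C,\omega)$ with the following properties.

- **(C1)** The set $\mathcal C\subset\mathbb R\times[0,\infty)^3$ is closed and convex. A state stays in $\mathcal C$ when $s$ or $G$ increases, or when $h$ or $r^2$ decreases within $[0,\infty)$.
- **(C2)** The function $\omega$ is convex on $[0,\infty)$, and $0\le\omega(u)\le Lu/(2\kappa_0)$.
- **(C3)** If $r>0$ and $h\ge\omega(r^2)$, then $(2h,\,4h^2/r^2,\,h,\,r^2)\in\mathcal C$.

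Its class $\mathcal F$ consists of the $L$-smooth functions with a global minimizer $x^*$, $\|x^*\|\le D$, such that $(s,G,h,r^2)\in\mathcal C$ and $h\ge\omega(r^2)$ at every point.

The state in (C3) is that of an isotropic quadratic. Thus (C3) says that quadratics satisfy the condition wherever they grow fast enough. Any family of inequalities $as+bG\ge\Psi(h,r^2)$, with $a,b\ge0$ and $\Psi$ continuous, convex and nondecreasing, satisfies (C1). This includes mixed conditions such as $s+bG\ge\tau h$, an analogue of the weak Minty condition of Diakonikolas et al. (2021).

For Hölderian conditions, let $[u]^k$ equal $u^k$ on $[0,1]$ and $1+k(u-1)$ for $u>1$. This linear continuation keeps the conditions compatible with global smoothness. For $p>2$, take $\omega(u)=\frac\mu2[u]^{p/2}$ together with one of
$$\mathrm{QC}_p:\ s\ge\tau h,\qquad \mathrm{KL}_p:\ G\ge\mu^2[2h/\mu]^{2-2/p},$$
$$\mathrm{RSI}_p:\ s\ge\mu[r^2]^{p/2},\qquad \mathrm{EB}_p:\ G\ge\mu^2[r^2]^{p-1}.$$

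**Table 1.** Minimax rates, with $\nu^2=\sigma^2/T$. The first two rows have $\omega=0$, and the next five have $\omega(u)=\mu u/2$. The last four show only the dependence on $T$. A dash means that we know of no earlier matching bound.

| Condition | Gap $\bar h$ | Squared distance $\bar r^2$ | Earlier lower bound on the gap |
|---|---|---|---|
| QC | $\nu D/\tau$ | $D^2$ | Saad et al., up to a logarithm |
| $s+bG\ge\tau h$ | $\nu D/\tau+b^2L\nu^2/\tau^2$ | $D^2$ | – |
| QC+QG | $\nu^2/(\tau^2\mu)$ | $\nu^2/(\tau\mu)^2$ | Saad et al., up to a logarithm |
| RSI | $\kappa\nu^2/\mu$ | $\nu^2/\mu^2$ | Saad et al., up to a logarithm |
| PL | $\kappa\nu^2/\mu$ | $\kappa\nu^2/\mu^2$ | Masiha et al.; Ou and Wang |
| EB | $\kappa^3\nu^2/\mu$ | $\kappa^2\nu^2/\mu^2$ | $\tilde\Omega(\kappa\nu^2/\mu)$, Saad et al. |
| QC+EB | $\min\{\tau^{-2},\kappa^{1/3}\tau^{-4/3},\kappa^3\}\,\nu^2/\mu$ | $\min\{\tau^{-2},(\kappa/\tau)^{2/3},\kappa^2\}\,\nu^2/\mu^2$ | – |
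| $\mathrm{QC}_p$ | $T^{-p/(2p-2)}$ | $T^{-1/(p-1)}$ | Same exponent as for uniform convexity |
| $\mathrm{KL}_p$ | $T^{-p/(3p-4)}$ | $T^{-2/(3p-4)}$ | Masiha et al., sublevel version |
| $\mathrm{RSI}_p$ | $T^{-1/(p-1)}$ | $T^{-1/(p-1)}$ | – |
| $\mathrm{EB}_p$ | $T^{-1/(2p-3)}$ | $T^{-1/(2p-3)}$ | – |

**Lemma 2.2.** *The following hold.*

- *If $(\mathcal C_1,\omega_1)$ and $(\mathcal C_2,\omega_2)$ are one-point conditions, so is $(\mathcal C_1\cap\mathcal C_2,\max\{\omega_1,\omega_2\})$.*
- *Each of RSI, EB, and PL with a unique minimizer implies $h\ge\mu r^2/2$. Adding this growth therefore does not change these classes.*
- *Let $\kappa\ge\kappa_0$, and $\kappa\ge p\kappa_0/2$ in the last four rows. Every row of Table 1 is a one-point condition, and for large $T$ the values $\bar h$ and $\bar r^2$ have the stated orders.*

## 3 Lower Bounds

**Definition 3.1.** An *oracle* for $f$ answers a query $x$ with a random vector $g$, drawn using fresh randomness, such that $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$.

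An algorithm makes at most $T$ adaptive queries in $\mathbb R^d$. Its queries and its output $\hat x$ are measurable functions of earlier answers and an independent seed. For a criterion $e\in\{h,r^2,G\}$, define
$$\mathcal R_T(e)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F,\ \text{oracles}}\ \mathbb E\,e(\hat x).$$
We use the abbreviations
$$\bar s=\nu\bar r,\qquad \bar G=\nu\sqrt{2L\bar h},\qquad N=\sqrt{2L\bar h}/\nu .$$
The letter $C$ denotes a universal constant that may change between occurrences.

**Theorem 3.2.** *There are universal constants $C,c_0>0$ with the following property. Fix a one-point condition, and suppose that $\nu\le LD$ and $d\ge CN\log(2NT)$. For every algorithm there are a function $f\in\mathcal F$ with a unique minimizer and an oracle such that, with probability at least $1/2$,*
$$h(\hat x)\ge c_0\bar h,\qquad r(\hat x)^2\ge c_0\bar r^2,\qquad G(\hat x)\ge c_0\bar G.$$

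For RSI and PL we have $N\le\kappa$, and for EB we have $N\le\kappa^2$. Because the minimizer is unique, the theorem also applies when the conditions are defined through the projection onto the set of minimizers, as in Saad et al. (2025).

**Proof Sketch of Theorem 3.2.** Take $L=1$ and split the variable as $x=(v,w)$.

**Functions Construction.** The block $v$ hides a well at a random location $v^*$ of norm about $\bar r$. The block $w$ carries a chain of about $N$ links. Up to a cutoff, the function is
$$H\,\Gamma\big(\rho^2Q(w)\big)P(w)+\text{a weak radial slope}+\text{a known outer wall}.$$
Here $H$ is of order $\bar h$, $\rho$ is the normalized distance to $x^*$, and $\Gamma$ is the identity near zero and then saturates. The factor $P$ is the chain. The factor $Q$ decreases as the second half of the chain is completed, which widens the well.

Both $P$ and $Q$ are nondecreasing along rays from $x^*$. Consequently $s\ge2h$ inside the well, as for a quadratic, and (C3) applies. The wall gives the same inequality far away.

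On the remaining plateau the chain must be unfinished, because a finished chain widens the well up to the wall. So the chain makes $G$ at least of order $\bar G$ there, while the slope makes $s$ at least of order $\bar s$. Such a state dominates a scaled stalled state, and hence lies in $\mathcal C$.

**Oracle Construction.** Outside the well, the oracle reveals the next link with probability about $N/T$, and the direction of the slope with probability about $1/T$. Both choices fit the variance budget. With constant probability, the algorithm never sees the slope, never reaches the second half of the chain, and never finds the well. Appendix B gives the details.

## 4 Upper Bounds

**Theorem 4.1.** *Fix a one-point condition, and suppose that $\nu\le LD\le\sigma\sqrt T$. In every dimension,*
$$\mathcal R_T(h)\le C\bar h,\qquad \mathcal R_T(r^2)\le C\bar r^2,\qquad \mathcal R_T(G)\le C\bar G.$$

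Theorems 3.2 and 4.1 together give Theorem 1.1. The first step of the proof is to replace the whole condition, by convex duality, with one linear inequality.

**Lemma 4.2.** *Suppose that $\nu\le LD$ and $\bar h<LD^2/2$. Set $m=2\bar h/\bar r^2$, $B=8N/L$ and $\delta=17\bar h$. Let $\iota=1$ if $\bar r<D$, and $\iota=0$ otherwise. There is $A\in[0,B\sqrt{Lm}]$ such that, for all $f\in\mathcal F$ and all $x$,*
$$h(x)+\frac m2\|\iota x-x^*\|^2\le A\,s(x)+B\,G(x)+\delta.\tag{2}$$

The terms $As$ and $BG$ call for different step sizes, so we use two sequences.

**Algorithm 1.** The input is $(A,B,m,\iota)$. Set $x_1=z_1=0$ and
$$\beta_t=\frac2{t+8LB},\qquad \alpha_t=\frac{A\beta_t}{1-\beta_t},\qquad \eta_t=2B\beta_t.$$
For $t=1,\dots,T$:

1. Draw $\lambda_t\sim\mathrm{Exp}(1)$ and set $y_t=z_t+e^{-\alpha_t\lambda_t}(x_t-z_t)$.
2. Query $y_t$ and receive $g_t$.
3. Set $x_{t+1}=y_t-\eta_tg_t$ and $z_{t+1}=(1-\beta_t)(z_t-\alpha_tg_t/m)+\beta_t\iota y_t$.

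Appendix D shows that $x_{T+1}$ has the optimal gap and $z_{T+1}$ has the optimal distance. When $A=0$, the sequence $x_t$ is plain stochastic gradient descent (SGD).

The condition enters the algorithm only through its inputs. We can therefore try a grid of inputs and compare the outputs by integrating noisy gradients along segments. Saad et al. (2025) and Ou and Wang (2026) use such integrals in low dimension.

**Theorem 4.3.** *Suppose that $\nu\le LD$ and $T\ge\max\{2,(LD/\sigma)^4\}$. There is an algorithm with input $(L,D,\sigma,T)$ that makes $O(T\log^7T)$ queries and has the following guarantee. For every one-point condition with $\bar r<D$, every $f\in\mathcal F$ and every oracle, $h(\hat x)\le C\bar h$ with probability at least $3/4$.*

**Remarks.**

- The hypothesis $\bar r<D$ holds for large $T$ in all but the first two rows of Table 1.
- The upper bounds use only $\kappa_0\ge1$.
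- The upper bounds compare every point with one fixed minimizer. For PL and EB with many minimizers, the gap bounds cited in Section 2 match Theorem 3.2.

## 5 Conclusion

Under a one-point condition, the high-dimensional minimax error is determined by the stalled pairs (1). This settles the EB class and reduces the analysis of a new condition, or of a combination of known ones, to a calculation in two variables.

Several questions remain. The theorem does not cover conditions that bound the gradient from above, or budgets $T<L^2D^2/\sigma^2$. Our oracle is not Gaussian, and we do not know the smallest dimension in which the formula holds. Some restriction on the dimension is necessary: rates improve for RSI when $d=1$ (Saad et al., 2025) and for PL when $d\le3$ (Ou and Wang, 2026).

## A Results on Classes Comparisons

**Proof of Lemma 2.2.** The first claim follows directly from (C1)–(C3).

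*Implied growth.* Under RSI,
$$h(x)=\int_0^1s\big(x^*+t(x-x^*)\big)\frac{dt}t\ge\frac\mu2r(x)^2.$$
Under EB, or PL with a unique minimizer, $x^*$ is the only stationary point. Follow steepest descent from $x$ at unit speed. The curve exists for all times $t<r(x)$, and at time $t$ its distance to $x^*$ is at least $r(x)-t$. Under EB this gives $h(x)\ge\int_0^{r(x)}\mu(r(x)-t)\,dt$. Under PL, $\sqrt{2h}$ decreases at rate at least $\sqrt\mu$. Both give the claim.

*The axioms.* Properties (C1) and (C2) are immediate, since $[u]^k$ is convex, nondecreasing and at most $ku$ for $k\ge1$. Property (C3) follows by substitution, except for $\mathrm{EB}_p$ and $\mathrm{KL}_p$. For these, put $k=p/2$. For $u>0$,
$$([u]^k)^2/u\ \ge\ [u]^{2k-1}=\big[[u]^k\big]^{2-1/k}.$$
The inequality is an equality for $u\le1$. For $u>1$ it reduces to $k^2\ge2k-1$. Taking $u=r^2$ proves (C3) for $\mathrm{EB}_p$. Taking the $u\ge r^2$ with $[u]^k=2h/\mu$ proves it for $\mathrm{KL}_p$.

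*The rates.* In the first two rows, $\bar r=D$, and the constraint on $h$ is $\tau h\le\nu D+b\nu\sqrt{2Lh}$, with $b=0$ for QC. In the other rows, the constraint $r\le D$ is inactive for large $T$.

- For QC+QG, the constraints are $\mu r^2/2\le h\le\nu r/\tau$.
- For RSI, $\bar r=\nu/\mu$. For EB, $\bar r=\kappa\nu/\mu$. In both cases $\bar h=L\bar r^2/2$.
- For PL, $2\mu h\le\nu\sqrt{2Lh}$ gives $\bar h=L\nu^2/(2\mu^2)$, and $\bar r^2=2\bar h/\mu$.
- For QC+EB, the best $h$ for a given $r$ is $\min\{\nu r/\tau,\,Lr^2/2\}$. Substituting it into $\mu r^2/2\le h$ and $\mu^4r^4\le2L\nu^2h$ gives $\bar r=(\nu/\mu)\min\{2/\tau,\,(2\kappa/\tau)^{1/3},\,\kappa\}$.

For large $T$, the brackets in the last four rows are ordinary powers on $\mathcal K$. Up to constants independent of $T$:

- $\mathrm{QC}_p$ gives $\bar r^{p}\asymp\bar h\asymp\nu\bar r$.
- $\mathrm{KL}_p$ gives $\bar h^{2-2/p}\asymp\nu\bar h^{1/2}$ and $\bar r^p\asymp\bar h$.
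- $\mathrm{RSI}_p$ gives $\bar r^{p-1}\asymp\nu$, and $\mathrm{EB}_p$ gives $\bar r^{2p-3}\asymp\nu$. In both cases $\bar h\asymp\bar r^2$. ∎

## B Complete Proof of Theorem 3.2

Dividing $f$ and $\sigma$ by $L$ changes the state linearly and preserves (C1)–(C3). We may therefore assume $L=1$.

### B.1 Functions Construction

Fix the following smooth scalar functions.

- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.
- $\varphi$ is nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[1,\infty)$, with $\varphi'\ge1/4$ on $[-1,1/2]$.
- $\chi$ takes values in $[0,1]$, and is equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$.
- $\Gamma$ is nondecreasing, with $\Gamma(u)=u$ for $u\le1$ and $\Gamma(u)=2$ for $u\ge2$.
- $\Lambda$ is convex and nondecreasing, with $\Lambda(0)=0$ and $\Lambda(u)=u-1/20$ for $u\ge1/9$. A symmetric mollification of $(u-1/20)_+$ will do.

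The parameters are radii $R_1\ge R_2>0$, an integer $n\ge1$, a small universal constant $\varepsilon$, and a number $\Theta$, with
$$\ell=R_2/\sqrt{2n},\qquad H=\varepsilon R_2^2,\qquad 0\le\Theta\le720H.$$

Let $k=\lfloor d/2\rfloor$ and write $x=(v,w)\in\mathbb R^k\times\mathbb R^{d-k}$. Choose $v^*$ of norm $R_1$ and orthonormal vectors $u_1,\dots,u_{2n}\in\mathbb R^{d-k}$. Put $w^*=\ell\sum_iu_i$, so that $\|w^*\|=R_2$, and let $x^*=(v^*,w^*)$. Set
$$\rho=\|x-x^*\|/R_1,\qquad a_i=\langle u_i,w\rangle/\ell,\qquad a_0=1.$$
Define
$$P(w)=1+\frac1{2n}\sum_{i=1}^{2n}\Big[1-\psi(a_{i-1})\varphi(a_i)+\big(-a_i-\tfrac12\big)_+^2\Big],$$
$$Q(w)=\frac1{32}+\frac8n\sum_{i=n+1}^{2n}\big(1-\psi(a_i)\big).$$
With $d_1=(\|v\|-2R_1)_+$ and $d_2=(\|w\|-2R_2)_+$, define
$$S=\chi(\|w\|/R_2)\,\Gamma(\rho^2Q)\,P,\qquad V=\tfrac14(d_1^2+d_2^2),\qquad f=HS+\Theta\Lambda(\rho^2)+V.$$
Then $f\ge0$ and $f(x^*)=0$.

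**Lemma B.1.** *If $\varepsilon$ is a small enough universal constant, the following hold.*

1. *The function $f$ is $1$-smooth. We have $h\ge Hr^2/(32R_1^2)$ if $r\le12R_1$, and $h\ge r^2/16$ otherwise.*
2. *We have $G\ge(\varepsilon\ell/24)^2$ if $\|w\|>3R_2$. The same holds if $\rho^2Q\ge1$ and some $a_i<1/2$.*
3. *At every point, either $s\ge2h$ or*
$$s\ge2\Theta/9,\qquad G\ge(\varepsilon\ell/24)^2,\qquad h\le R_2^2/2,\qquad r^2\le32R_1^2.\tag{3}$$
*If $\Theta=720H$, then $s\ge2h$ everywhere.*

*Proof.* Call a point *inner* if $d_1+d_2<R_2$, and *outer* otherwise. At an inner point, $\|v\|<3R_1$ and $\|w\|<3R_2$. Hence $\chi=1$ nearby and $\rho^2\le32$.

**Verifying smoothness.** On $\{\|w\|\le4R_2\}$ we have $\sum_{i\ge1}a_i^2\le32n$. Thus $1\le P\le18$ and $1/32\le Q\le9$ there.

As functions of $(a_i)$, both $P$ and $Q$ have gradient of norm $O(n^{-1/2})$ on this set. Their Hessians exist almost everywhere and are tridiagonal with entries $O(1/n)$. Since $2n\ell^2=R_2^2$, their first and second derivatives in $w$ are $O(1/R_2)$ and $O(1/R_2^2)$.

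The same bounds hold for the cutoff. They also hold for $\Gamma(\rho^2Q)$, because it is constant for $\rho\ge8$ and $R_1\ge R_2$. So there is a universal $C_0$ such that:

- $0\le S\le36$ and $\|\nabla S\|\le C_0/R_2$;
- $\nabla S$ and $\nabla[\Lambda(\rho^2)]$ are $(C_0/R_2^2)$-Lipschitz.

Finally, $4V$ is the squared distance to the convex set $\mathcal B=\{d_1=d_2=0\}$, so $\nabla V$ is $\frac12$-Lipschitz. The smoothness constant of $f$ is at most $721\varepsilon C_0+\frac12\le1$.

**Verifying growth.** At an inner point, $S\ge\Gamma(\rho^2/32)=\rho^2/32$. At an outer point with $\rho\le12$, we have $V\ge R_2^2/8\ge H\rho^2/32$, provided $\varepsilon\le1/36$. The set $\mathcal B$ lies within distance $6R_1$ of $x^*$, so $V\ge r^2/16$ when $\rho>12$. This proves claim 1.

**Verifying the gradient bound.** Both $P$ and $Q$ are nonincreasing in each $a_i$, and their derivative in $a_i$ vanishes when $a_i\ge1$. Since $\langle u_i,w-w^*\rangle=\ell(a_i-1)$,
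$$\langle\nabla P,w-w^*\rangle\ge0,\qquad\langle\nabla Q,w-w^*\rangle\ge0.\tag{4}$$
Also, $\nabla_w\rho^2$ is a positive multiple of $w-w^*$. When $d_2>0$,
$$\langle\nabla_wV,w-w^*\rangle\ge\frac{d_2}2(\|w\|-R_2)\ge\frac{d_2}6\|w-w^*\|.$$

If $\|w\|>3R_2$, it follows that $\|\nabla f\|\ge R_2/6-\varepsilon C_0R_2\ge R_2/12$, which suffices.

Suppose now that $\|w\|\le3R_2$. The cutoff has zero derivative, so (4) gives $\|\nabla f\|\ge d_2/6$. This suffices if $d_2\ge\varepsilon\ell/4$.

In the remaining case, let $j$ be the first index with $a_j<1/2$. Then $\psi(a_{j-1})=1$, and
$$\frac{\partial P}{\partial a_j}\le-\frac{\varphi'(a_j)+2(-a_j-\frac12)_+}{2n}\le-\frac1{8n}.$$
The derivatives of $Q$ and $\rho^2$ along $u_j$ are nonpositive, and $\Gamma(\rho^2Q)\ge1$. Hence
$$\langle u_j,\nabla_wf\rangle\le-\frac H{8n\ell}+\frac{d_2}2\le-\frac{\varepsilon\ell}4+\frac{\varepsilon\ell}8.$$
This proves claim 2.

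**Verifying the radial bounds.** Write $\mathcal DF=\langle\nabla F,x-x^*\rangle$. We have
$$\mathcal DV\ge\tfrac12d_1(d_1+R_1)+\tfrac12d_2(d_2+R_2)\ge2V+\tfrac12R_2(d_1+d_2).$$
By convexity, $\mathcal D[\Lambda(\rho^2)]-2\Lambda(\rho^2)\ge0$, and this difference equals $1/10$ when $\rho^2\ge1/9$. By (4),
$$\mathcal D[\Gamma(\rho^2Q)P]\ge2\rho^2Q\,\Gamma'(\rho^2Q)\,P\ge0.\tag{5}$$
Including the derivative of the cutoff, $\mathcal DS\ge-180\|\chi'\|_\infty$ everywhere. There are three cases.

- At an outer point, $s-2h\ge R_2^2/2-H(72+180\|\chi'\|_\infty)\ge0$.
- At an inner point with $\rho^2Q\le1$, inequality (5) gives $\mathcal DS\ge2S$. Thus $s\ge2h$.
- At an inner point with $\rho^2Q>1$, we have $\rho^2>1/9$ and $\mathcal DS\ge0$. Hence $s\ge2\Theta/9$ and $s-2h\ge\Theta/10-72H$. Since $\rho^2\le32$, we also have $Q>1/32$, so some $a_i<1/2$ and claim 2 applies. Finally, $h\le36H+32\Theta+R_2^2/4\le R_2^2/2$.

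This proves claim 3. ∎

Fix such an $\varepsilon$. Put $\kappa_0=16/\varepsilon$, $C_1=2^{18}/\varepsilon^2$ and $\bar R=\sqrt{2\bar h}$. Lemma C.1 gives $\nu\le\bar R\le\bar r$, so $N\ge1$. For a universal $c\in(0,1/12]$ to be chosen below, set
$$R_1=c\max\{\bar r/\sqrt{\kappa_0},\ \bar R\},\qquad R_2=c\bar R,$$
$$n=\lceil N/C_1\rceil,\qquad \Theta=720H\min\{1,\ C_1\bar s/\bar R^2\}.$$

**Lemma B.2.** *With these parameters, $f\in\mathcal F$ and $x^*$ is its only minimizer.*

*Proof.* We have $\|x^*\|\le\sqrt2c\bar r\le D$, and uniqueness follows from Lemma B.1(1). Moreover,
$$\frac H{32R_1^2}=\min\Big\{\frac{\bar h}{\bar r^2},\ \frac1{2\kappa_0}\Big\}.$$
For $0<r\le12R_1\le\bar r$, the right side is at least $\omega(r^2)/r^2$. This uses (C2), the monotonicity of $\omega(u)/u$, and $\omega(\bar r^2)\le\bar h$. For larger $r$, we have $r^2/16\ge\omega(r^2)$. So $h\ge\omega(r^2)$ everywhere.

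The state at $x^*$ is $0\in\mathcal C$. At any other point with $s\ge2h$, Cauchy–Schwarz gives $G\ge4h^2/r^2$. The state then lies in $\mathcal C$ by (C3) and (C1). If $C_1\bar s\ge\bar R^2$, this covers every point.

Otherwise $C_1\nu\bar r<\bar R^2\le\bar R\bar r$. Thus $N>C_1$, $n\le2N/C_1$ and $\ell^2\ge C_1c^2\bar G/4$. At a point satisfying (3),
$$s\ge160\varepsilon C_1c^2\bar s\ge64c^2\bar s,\qquad G\ge\frac{\varepsilon^2C_1}{2304}c^2\bar G\ge64c^2\bar G,$$
while $h\le c^2\bar h$ and $r^2\le32c^2\bar r^2$. By Lemma C.1 and convexity, $\mathcal C$ contains $64c^2(\bar s,\bar G,\bar h/2,\bar r^2/2)$. Property (C1) completes the proof. ∎

### B.2 Oracle Construction and Information-Theoretic Tools

**Oracle Construction.** Let $P_j$ be $P$ with $a_i$ replaced by $0$ for all $i>j$. Define the reference functions
$$F_j(x)=2H\chi(\|w\|/R_2)P_j(w)+\Theta\|x\|^2/R_1^2+V(x).$$
Among the hidden vectors, $F_j$ depends only on $u_1,\dots,u_j$.

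Let $j(x)$ be the largest $i\ge1$ with $|a_i|>1/4$. Set $j(x)=0$ if there is no such index or if $\|w\|\ge4R_2$. Call $x$ *ordinary* if $j(x)<n$ and $\|v-v^*\|\ge R_1/2$. At an ordinary point, with $j=j(x)$,
$$\nabla f=\nabla F_{j+1}-2\Theta x^*/R_1^2,\qquad\|\nabla F_{j+1}-\nabla F_j\|\le C\ell.\tag{6}$$

To see this, note first that $\rho\ge1/2$, so $\Lambda'(\rho^2)=1$. If $\|w\|\ge4R_2$, the cutoff and its derivative vanish, and (6) follows. Otherwise $|a_i|\le1/4$ for all $i>j$, which has three consequences.

- We have $\rho^2Q>2$, so $\Gamma=2$ and $\Gamma'=0$.
- The summands of $P$ and $P_{j+1}$ with index at least $j+2$ have value $1$ and gradient $0$. The other summands coincide.
- The difference $P_{j+1}-P_j$ involves only two summands. At $x$ its value is $O(1/n)$ and its gradient is $O(1/(n\ell))$.

Since $H/(n\ell)=2\varepsilon\ell$ and $\ell\le R_2$, these facts prove (6).

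Let $q_1=\min\{1,n/(8T)\}$ and $q_2=1/(8T)$. Each call draws independent coins $\xi\sim\mathrm{Ber}(q_1)$ and $\zeta\sim\mathrm{Ber}(q_2)$. At an ordinary point the oracle returns
$$\nabla F_j+\frac\xi{q_1}(\nabla F_{j+1}-\nabla F_j)-\frac\zeta{q_2}\cdot\frac{2\Theta x^*}{R_1^2}.$$
At other points it returns $\nabla f$. By (6), it is unbiased and its variance is at most
$$CT\big(\ell^2/n+\Theta^2/R_1^2\big).$$
Our parameters satisfy $\ell^2/n\le c^2C_1^2\nu^2$ and $\Theta/R_1\le720\varepsilon C_1\sqrt{\kappa_0}\,c\nu$. We now fix $c$ small enough that the variance is at most $T\nu^2=\sigma^2$.

**The reference run.** Draw $v^*$ uniformly from its sphere and, independently, a uniformly random orthonormal frame $(u_i)$. Let $x_1,\dots,x_T$ denote the queries and $x_{T+1}$ the output. Put $k_t=\xi_1+\dots+\xi_{t-1}$. By Markov's inequality,
$$\mathbb P(k_{T+1}\ge n)\le1/8,\qquad\mathbb P(\text{some }\zeta_t=1)\le1/8.$$
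Condition on the seed and on coins for which neither event occurs.

Consider a reference run in which query $t$ is answered by
$$\nabla F_{j_t}(x_t)+\frac{\xi_t}{q_1}\big(\nabla F_{j_t+1}(x_t)-\nabla F_{j_t}(x_t)\big).$$
Here $j_t$ is defined like $j(x_t)$, but using only the indices $i\le k_t$. This answer depends only on $x_t$ and $u_1,\dots,u_{k_{t+1}}$. By induction, the reference point $x_t=(v_t,w_t)$ is a function of $u_1,\dots,u_{k_t}$.

Given these vectors, each $u_i$ with $i>k_t$ is uniform on the unit sphere of a subspace of dimension at least $k-n$. Lemma C.2 gives
$$\mathbb P\big(\|w_t\|<4R_2,\ |\langle u_i,w_t\rangle|>\ell/4\big)\le2e^{-(k-n)/(1024n)}.$$
Also, $v_t$ is independent of $v^*$. If $\|v_t-v^*\|<R_1/2$, the angle between them is less than $\pi/6$, which has probability at most $e^{-3k/8}$.

We have $n\le2N$ and $d\ge CN\log(2NT)$. So, with probability at least $3/4$, none of these events occurs for any $t\le T+1$ and $i>k_t$. In that case every reference point is ordinary and $j_t=j(x_t)$. By induction on $t$, the true run then equals the reference run.

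Thus the output is ordinary with probability at least $1/2$. By averaging, the same holds for some fixed choice of $v^*$ and $(u_i)$.

At an ordinary point, either $\|w\|>3R_2$, or $\rho^2Q>2$ and $a_{2n}\le1/4$. The definition of ordinary and Lemma B.1 therefore give
$$r^2\ge\frac{R_1^2}4\ge\frac{c^2\bar r^2}{4\kappa_0},\qquad h\ge\frac H{128}=\frac{\varepsilon c^2\bar h}{64},\qquad G\ge\Big(\frac{\varepsilon\ell}{24}\Big)^2\ge\frac{\varepsilon^2c^2\bar G}{2304}.$$
This proves Theorem 3.2. ∎

## C Technical Results

By (C2), $\omega$ is continuous and nondecreasing, and $\omega(u)/u$ is nondecreasing. Taking $h=\omega(r^2)$ and $r\to0$ in (C3) shows that $0\in\mathcal C$. In particular, $\mathcal K$ is nonempty and compact.

**Lemma C.1.** *Suppose that $\nu\le LD$.*

1. *We have $\omega(\bar r^2)\le\bar h\le L\bar r^2/2$ and $(\bar s,\bar G,\bar h/2,\bar r^2/2)\in\mathcal C$.*
2. *We have $\bar r\ge\nu/L$ and $\bar h\ge\nu\bar r/2$. In particular, $N\ge1$.*
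3. *If $\bar r<D$, then $\nu r\le2\max\{\omega(r^2),\bar h\}$ for every $r\ge0$.*

*Proof.* Choose $(\bar r,h_1)$ and $(r_2,\bar h)$ in $\mathcal K$. Then $\omega(\bar r^2)\le h_1\le\bar h\le Lr_2^2/2\le L\bar r^2/2$. Averaging the two corresponding states in (1) and applying (C1) proves claim 1.

Next observe that
$$\nu/L\le r\le D\ \text{ and }\ \omega(r^2)\le\nu r/2\quad\Longrightarrow\quad(r,\nu r/2)\in\mathcal K.\tag{7}$$
Indeed, $h=\nu r/2$ is at most $Lr^2/2$. Property (C3) gives $(\nu r,\nu^2,h,r^2)\in\mathcal C$, and $\nu^2\le\nu\sqrt{2Lh}$.

Applying (7) at $r=\nu/L$ gives $\bar r\ge\nu/L$. If $\bar h<\nu\bar r/2$, then (7) applies at $\bar r$ and contradicts the definition of $\bar h$. This proves claim 2.

If claim 3 fails at $r$, then $r>\bar r$ by claim 2. So $r'=\min\{r,D\}$ exceeds $\bar r$, and $\omega(r'^2)\le\omega(r^2)r'^2/r^2\le\nu r'/2$. Now (7) contradicts the definition of $\bar r$. ∎

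**Lemma C.2** (Ball, 1997, Lemma 2.2). *If $u$ is uniform on the unit sphere of $\mathbb R^k$, $\|e\|\le1$ and $a>0$, then $\mathbb P(\langle u,e\rangle\ge a)\le\exp(-ka^2/2)$.*

## D Proof of Theorem 4.1

**Proof of Lemma 4.2.** Let $\mathcal S$ be the set of states in $\mathcal C$ with $\omega(r^2)\le h\le Lr^2/2$. It is convex and contains all states of functions in $\mathcal F$. By Lemma C.1, it also contains $0$ and $Z_0=(\bar s,\bar G,\bar h/2,\bar r^2/2)$.

Take $Z=(s,G,h,r^2)\in\mathcal S$ with $s\le\bar s$ and $G\le\bar G$. For $t\in[0,1]$, the state $(Z_0+tZ)/8$ lies in $\mathcal S$. Its last two coordinates are
$$h_t=\bar h/16+th/8,\qquad r_t^2=\bar r^2/16+tr^2/8.$$
Its first two coordinates are at most $\bar s/4\le\nu\min\{r_t,D\}$ and $\bar G/4\le\nu\sqrt{2Lh_t}$. By (C1),
$$(\min\{r_t,D\},\,h_t)\in\mathcal K\quad\text{whenever } h_t\le LD^2/2.$$

So $h_t$ never lies in the nonempty interval $(\bar h,LD^2/2]$. By continuity $h_1\le\bar h$, and then $\min\{r_1,D\}\le\bar r$. Consequently $h\le8\bar h$, and $r^2\le8\bar r^2$ if $\iota=1$. We have shown that
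$$M:=\sup\big\{h/\bar h+\iota r^2/\bar r^2:\ Z\in\mathcal S,\ s\le\bar s,\ G\le\bar G\big\}\le16.$$

Both constraints are strict at $0\in\mathcal S$. By Lagrange duality under Slater's condition, there are $a,b\ge0$ such that
$$h/\bar h+\iota r^2/\bar r^2\le M+a(s/\bar s-1)+b(G/\bar G-1)\quad\text{on }\mathcal S.$$
Evaluating at $0$ gives $a+b\le16$. Multiplying by $\bar h$ and using $G\ge0$,
$$h+\iota\frac m2r^2\le\frac{a\bar h}{\bar s}\,s+\frac{16\bar h}{\bar G}\,G+16\bar h.$$
Here $16\bar h/\bar G=B$, and $A:=a\bar h/\bar s\le16\bar h/\bar s=B\sqrt{Lm}$. This proves (2) when $\iota=1$. When $\iota=0$, add the inequality $\frac m2\|x^*\|^2\le\frac m2D^2=\bar h$. ∎

**Lemma D.1.** *Let $f$ be $L$-smooth, with a global minimizer $x^*$ of norm at most $D$. Suppose that (2) holds with $0<m\le L$, $LB\ge1$, $0\le A\le B\sqrt{Lm}$ and $\delta\ge0$. Then Algorithm 1 satisfies*
$$\mathbb E\Big[h(x_{T+1})+\frac m2\|z_{T+1}-x^*\|^2\Big]\le\delta+\frac{16LB^2\sigma^2}T+\frac{64L^3B^2D^2}{T^2}.$$

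*Proof.* Let $\Phi_t=h(x_t)+\frac m2\|z_t-x^*\|^2$. All iterates have finite second moments, because $\nabla f$ grows at most linearly. We omit the index $t$ on the step sizes, and note that $\beta\le1/2$ and $\eta\le1/(2L)$.

If $F$ is bounded with a bounded continuous derivative, integration by parts gives $\mathbb EF(\lambda_t)=F(0)+\mathbb EF'(\lambda_t)$. Apply this, conditionally on the past, to $F(\lambda)=h(z_t+e^{-\alpha\lambda}(x_t-z_t))$. We obtain
$$\mathbb Eh(y_t)=\mathbb Eh(x_t)+\alpha\,\mathbb E\langle\nabla f(y_t),z_t-y_t\rangle.\tag{8}$$

Write $G_t=\mathbb EG(y_t)$. Smoothness gives
$$\mathbb Eh(x_{t+1})\le\mathbb Eh(y_t)-\eta G_t+\frac{L\eta^2}2(G_t+\sigma^2).$$
Convexity of the squared norm gives
$$\begin{aligned}\frac m2\mathbb E\|z_{t+1}-x^*\|^2\le{}&(1-\beta)\,\mathbb E\Big[\frac m2\|z_t-x^*\|^2-\alpha\langle\nabla f(y_t),z_t-x^*\rangle\Big]\\&+\frac{(1-\beta)\alpha^2}{2m}(G_t+\sigma^2)+\frac{\beta m}2\mathbb E\|\iota y_t-x^*\|^2.\end{aligned}$$

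Add these two inequalities, and apply (8) to a fraction $1-\beta$ of $\mathbb Eh(y_t)$. The inner products combine to $-(1-\beta)\alpha\,\mathbb Es(y_t)=-\beta A\,\mathbb Es(y_t)$.

Since $(1-\beta)\alpha^2/m\le2LB^2\beta^2\le L\eta^2$, the total coefficient of $G_t+\sigma^2$ is at most $L\eta^2$. Also $-\eta+L\eta^2\le-\beta B$. Therefore
$$\mathbb E\Phi_{t+1}\le(1-\beta)\mathbb E\Phi_t+\beta\,\mathbb E\Big[h(y_t)+\frac m2\|\iota y_t-x^*\|^2-As(y_t)-BG(y_t)\Big]+L\eta^2\sigma^2.$$

By (2), the bracket is at most $\delta$. With $e_t=\mathbb E\Phi_t-\delta$ and $j=t+8LB$, this gives
$$j(j-1)e_{t+1}\le(j-1)(j-2)e_t+16LB^2\sigma^2.$$
Sum over $t=1,\dots,T$ and use $e_1\le LD^2$. ∎

**Proof of Theorem 4.1.** If $\bar h=LD^2/2$, then $\bar r=D$, and the output $0$ satisfies the first two bounds.

Otherwise use the parameters of Lemma 4.2. Lemma C.1 gives $0<m\le L$ and $LB\ge8$. Since $LB^2\nu^2=128\bar h$ and $L^2D^2\le\sigma^2T$, Lemma D.1 yields
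$$\mathbb Eh(x_{T+1})+\frac{\bar h}{\bar r^2}\mathbb E\|z_{T+1}-x^*\|^2\le17\bar h+80LB^2\nu^2\le C\bar h.$$

For the gradient bound, stop this run after $\lceil T/2\rceil$ steps, which loses at most a factor $4$. In either case we have a point $x'_1$ with $\mathbb Eh(x'_1)\le C\bar h$. From there, run SGD with step size
$$\eta=\frac{\sqrt{2\bar h/L}}{\sigma\sqrt T}\le\frac D{\sigma\sqrt T}\le\frac1L.$$
The remaining queries produce iterates $x'_1,\dots,x'_n$ with $n=\lfloor T/2\rfloor+1$. Return one of them uniformly at random. Summing the descent inequality, as in Ghadimi and Lan (2013), gives
$$\frac1n\sum_{t=1}^n\mathbb EG(x'_t)\le\frac{2\,\mathbb Eh(x'_1)}{\eta n}+L\eta\sigma^2\le C\bar G.\qquad∎$$

## E Proof of Theorem 4.3

The assumptions give $L^2D^2\le\sigma^2\sqrt T$. Hence $LD/\nu\le T$ and $L^2D^2/\nu\le\sigma T$. Since $\bar r<D$, Lemma 4.2 applies with $\iota=1$. By Lemma C.1, its parameters satisfy $1/T\le m/L\le1$ and $8\le LB\le8T$.

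**Part 1: a grid of inputs.** Suppose first that $A^2\le mB$. Then $As\le A\sqrt G\,r\le mr^2/4+BG$, so (2) also holds with $(A,B,m)$ replaced by $(0,2B,m/2)$.

Otherwise $1/T\le A\le8T$. The right side of (2) is nonnegative, so we may multiply it by a factor in $[1,2)$ that makes $A$ a power of two.

In both cases, round $m/L$ down to a power of two. Then increase $LB$ by a factor in $[2,4)$ to a power of two. These changes preserve (2) and the hypotheses of Lemma D.1, and they increase $B$ and $\delta$ by bounded factors.

The algorithm runs Algorithm 1 for $T$ steps, with $\iota=1$, on every triple $(A,B,m)$ such that:

- $LB$ and $m/L$ are powers of two in $[1/(4T),64T]$;
- $A$ is zero or such a power of two;
- $m\le L$, $LB\ge1$ and $A\le B\sqrt{Lm}$.

There are $J=O(\log^3T)$ runs. By Lemma D.1 and Markov's inequality, with probability at least $7/8$ one output $u^\circ$ has $h(u^\circ)\le C_2\bar h$, for a universal $C_2\ge1$.

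Lemma C.1(3) gives
$$\nu r(x)\le2\max\{h(x),\bar h\}\quad\text{for all }x.\tag{9}$$
Thus $\|u^\circ\|\le D+C_2LD^2/\nu\le2C_2\sigma T/L$. The algorithm discards all outputs of norm greater than $2C_2\sigma T/L$.

**Part 2: comparing outputs.** Let $u,u'$ be retained outputs, and let $n=\lceil C_3T\rceil$ for a large universal $C_3$. For $i=1,\dots,n$, draw $\theta_i$ uniformly from $[(i-1)/n,i/n]$, and obtain $g_i$ by querying $u'+\theta_i(u-u')$. The average of $\langle g_i,u-u'\rangle$ has mean $f(u)-f(u')$. Its variance is at most
$$\frac{\|u-u'\|^2}n\Big(\sigma^2+\frac{L^2\|u-u'\|^2}{n^2}\Big)\le\frac{2\nu^2\|u-u'\|^2}{C_3}.$$

By Chebyshev's inequality, its error is at most $\nu\|u-u'\|/8$ with probability at least $3/4$. Let $\hat\Delta(u,u')$ be the median of $O(\log J)$ independent repetitions. With probability at least $7/8$, all these medians have that accuracy. The total number of queries is $O(TJ^2\log J)=O(T\log^7T)$.

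**Part 3: selection.** Return any retained $u$ such that $\hat\Delta(u,u')\le\nu\|u-u'\|/8$ for every retained $u'$. Return $0$ if there is none.

Suppose that the events of Parts 1 and 2 both hold, which has probability at least $3/4$. A retained output of smallest value passes the test, so the first alternative applies. Comparing the returned point with $u^\circ$ and using (9),
$$h(u)\le h(u^\circ)+\frac\nu4\big(r(u)+r(u^\circ)\big)\le\frac12h(u)+\frac32h(u^\circ)+\bar h.$$
Hence $h(u)\le(3C_2+2)\bar h$. ∎
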